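# Eligibility Traces under Eventual Discounting: The Exact Step-Size Condition for TD(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online TD(λ) for a fixed policy in a finite model whose discount factors may exceed one. The discounted kernel is irreducible with spectral radius below one, and the step sizes are nonincreasing and nonsummable. When the traces can grow exponentially, they have a tail index $\kappa>1$. Unless all temporal differences vanish at the solution, TD(λ) then converges almost surely if and only if $\sum_t\alpha_t^\kappa<\infty$. Consequently, for every $\lambda\in(0,1]$ there is an eventually discounting model on which some Robbins–Monro step sizes fail. Convergence in probability survives for polynomially decaying steps. In a one-state example with steps $t^{-\omega}$, $0<\omega<1/\kappa$, the iterates have bursts of size $\exp((c+o(1))\log^2t)$, and we find $c$ exactly. The sufficient condition also gives almost sure convergence of emphatic TD(λ) for step sizes larger than order $1/t$.

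**Keywords:** State-action-dependent discounting, Eventual discounting, TD(λ), Eligibility traces, Robbins–Monro conditions

## 1. Introduction

Temporal-difference methods estimate a value function from a stream of observed transitions. With a constant discount factor below one, the Robbins–Monro conditions $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$ serve both for one-step methods and for TD(λ) (Jaakkola et al., 1994, Tsitsiklis and Van Roy, 1997). Economic models often require discount factors that vary and sometimes exceed one (Stachurski and Zhang, 2021). Yeh (2024) carries the convergence theory of one-step methods, such as Q-learning and SARSA(0), over to that setting. His step sizes are still Robbins–Monro, and his discounting condition is $\rho(L)<1$ for a discounted transition matrix $L$.

This paper determines how far that guarantee extends to $\lambda>0$. The condition $\rho(L)<1$ controls the mean of a product of discount factors. An eligibility trace contains the realized product, so higher moments matter. Let $L_q$ be the discounted transition matrix built from $\beta^q$, and let
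$$\kappa=\sup\{q\geqslant1:\lambda^q\rho(L_q)\leqslant1\}.$$

We consider a fixed policy in a finite model, with $L$ irreducible, $\rho(L)<1$, and nonincreasing, nonsummable step sizes. Suppose that $\kappa<\infty$ and that some temporal difference is nonzero at the solution. We prove that TD(λ) converges with probability one if $\sum_t\alpha_t^\kappa<\infty$, and with probability zero otherwise. Thus the Robbins–Monro guarantee extends exactly as far as $\lambda^2\rho(L_2)\leqslant1$.

The failure does not need large discount factors. There is a model with $\beta\leqslant1.05$ and $\rho(L)=0.99$ on which TD(1) with steps $(t+1)^{-0.8}$ converges in probability, yet almost surely exceeds every power of $t$ infinitely often.

Our positive results concern policy evaluation only. The negative results also apply to control, because they hold in MDPs with one action.

*Related literature* - Importance ratios act on traces as discount factors above one do, so the closest work is on off-policy learning. Bertsekas and Yu (2009) treat bounded traces. Yu (2012) shows that traces can be almost surely unbounded and develops their ergodic theory. For such traces, the almost sure convergence theorems that we know of use steps of order $1/t$. They are those of Yu (2012) for constrained off-policy TD(λ), Yu (2015) for emphatic TD(λ), and Liu et al. (2025) for gradient and emphatic methods. For larger steps, Yu (2016) proves weak convergence of constrained variants. Second-moment matrices such as $L_2$ appear in the variance calculations of Geist and Scherrer (2014) and Hallak et al. (2016). We analyze the unmodified iteration and obtain a condition that is both necessary and sufficient.

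The exponent $\kappa$ is the tail index of Kesten (1973) and Goldie (1991), extended to Markov coefficients by de Saporta (2005). We prove the tail estimates directly, which avoids a non-lattice assumption. We also borrow the step-size windows of Kushner and Clark (1978), the Poisson equation method of Benveniste et al. (1990), and an inequality of Garsia (1973). Kouritzin and Sadeghi (2015) relate linear stochastic approximation with heavy-tailed data to Marcinkiewicz strong laws. Borkar et al. (2025) give an almost surely convergent recursion with unbounded moments.

Section 2 sets up the model and Section 3 states the main results, which are proved in Section 4. Section 5 measures the size of the instability. Section 6 treats emphatic traces.

## 2. TD(λ) with State-Action-Dependent Discounting

### 2.1. Background

Let $\mathsf X$ be a finite state space and $\mathsf E$ a finite set of *transitions*. A transition $e$ has a source $e^-$, a target $e^+$, a probability $p(e)>0$, a reward $r(e)$ and a discount factor $\beta(e)\geqslant0$. The probabilities of the transitions leaving each state sum to one.

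At time $t$ the chain is at $X_t$, draws a transition $\xi_t$ leaving $X_t$, and moves to $X_{t+1}=\xi_t^+$. The law of $X_0$ is arbitrary. We write $r_t=r(\xi_t)$, $\beta_t=\beta(\xi_t)$ and $\mathscr F_t=\sigma\{X_0,\xi_0,\dots,\xi_{t-1}\}$.

A finite MDP under a fixed, possibly randomized, policy has this form with $e=(x,a,x')$. Parallel transitions allow random rewards and discount factors with finitely many values.

### 2.2. Eventual Discounting and the Tail Index

For $q\geqslant1$, set
$$L_q(x,x')=\sum_{e:\,x\to x'}p(e)\beta(e)^q,\qquad L=L_1 .$$
If $\rho(L)<1$, the value function is $v^*=(I-L)^{-1}\bar r$, where $\bar r(x)=\sum_{e^-=x}p(e)r(e)$.

More generally, given a weight $w:\mathsf E\to[0,\infty)$, define
$$K_q(x,x')=\sum_{e:\,x\to x'}p(e)w(e)^q,\qquad \kappa=\sup\{q\geqslant1:\rho(K_q)\leqslant1\}.\tag{1}$$
For TD(λ) the weight is $w=\lambda\beta$, so that $K_q=\lambda^qL_q$.

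**Lemma 2.1.** *Suppose that $K_1$ is irreducible and $\rho(K_1)<1$. Then $\kappa>1$, and $\rho(K_q)<1$ for $1\leqslant q<\kappa$. Moreover, $\kappa<\infty$ if and only if the product of $w$ around some cycle exceeds one, and then $\rho(K_\kappa)=1$.*

*Proof.* The map $q\mapsto\log\rho(K_q)$ is continuous and negative at $1$. It is convex by Hölder's inequality and Gelfand's formula. A cycle with product above one forces $\rho(K_q)\to\infty$. If there is no such cycle, products along paths are bounded, so the powers of $K_q$ are bounded and $\rho(K_q)\leqslant1$ for all $q$. The claims follow. □

**Example 2.1.** Fix $0<\bar\beta<1<B$ with $\lambda B>1$, and put $p=\bar\beta/B$. There is one state, and the reward is $1$. The discount factor is $B$ with probability $p$ and $0$ otherwise. Then $\rho(L)=\bar\beta$, and $\kappa$ equals
$$\kappa_*=\frac{\log(B/\bar\beta)}{\log(\lambda B)}.\tag{2}$$
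For $\lambda=1$, $B=1.05$ and $\bar\beta=0.99$, we get $1/\kappa_*\approx0.829$.

The same $\rho(L)$ and $\kappa$ arise when $\beta$ is a function of $(x,x')$. Take two states and one action. The chain switches with probability $p$ and discount $B$, and stays with discount $0$ otherwise.

### 2.3. TD(λ)

Fix $\lambda\in(0,1]$ and $V_0\in\mathbb R^{\mathsf X}$. Let $\mathbb 1_x$ be the unit vector at $x$, and let $z_0=\mathbb 1_{X_0}$. Online TD(λ) with accumulating traces (Sutton, 1988) is
$$\begin{aligned}
\delta_t&=r_t+\beta_tV_t(X_{t+1})-V_t(X_t),\\
V_{t+1}(x)&=V_t(x)+\alpha_t(x)\,\delta_t\,z_t(x)\qquad(x\in\mathsf X),\\
z_{t+1}&=\lambda\beta_tz_t+\mathbb 1_{X_{t+1}}.
\end{aligned}\tag{3}$$
SARSA(λ) under a fixed policy is (3) on state-action pairs. With one action, SARSA(λ) and Watkins's Q(λ) both reduce to (3).

## 3. Main Results

### 3.1. Assumptions and Convergence

**Assumption 3.1.** The step sizes are $\alpha_t(x)=\alpha_tg_t(x)$, where

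(a) $\{\alpha_t\}$ is deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$;

(b) each $g_t(x)$ converges w.p.1 to a positive constant $g(x)$.

**Assumption 3.2** (eventual discounting)**.** $L$ is irreducible and $\rho(L)<1$.

**Assumption 3.3.** There is a transition $e$ with $r(e)+\beta(e)v^*(e^+)\neq v^*(e^-)$.

Assumption 3.2 makes the chain irreducible, and we denote its stationary law by $\pi$. Assumption 3.1 covers a common clock. It also covers the visit-count steps $(1+n_t(x))^{-\omega}$ with $0<\omega\leqslant1$, for which $g(x)=\pi(x)^{-\omega}$. If Assumption 3.3 fails, the iteration started at $v^*$ never moves.

**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold.*

*(a) If $\sum_t\alpha_t^q<\infty$ for some finite $q\in(1,\kappa]$, then $V_t\to v^*$ w.p.1.*

*(b) If Assumption 3.3 holds, $\kappa<\infty$ and $\sum_t\alpha_t^\kappa=\infty$, then w.p.1 the sequence $\{V_t\}$ does not converge in $\mathbb R^{\mathsf X}$.*

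**Proposition 3.2.** *If Assumptions 3.1 and 3.2 hold and $\alpha_t=O(t^{-\omega})$ for some $\omega>0$, then $V_t\to v^*$ in probability.*

### 3.2. The Reach of the Robbins–Monro Conditions

**Corollary 3.1.** *Let Assumptions 3.2 and 3.3 hold. TD(λ) converges w.p.1 for all step sizes that satisfy Assumption 3.1 and $\sum_t\alpha_t^2<\infty$ if and only if $\lambda^2\rho(L_2)\leqslant1$.*

**Corollary 3.2.** *Fix $\lambda\in(0,1]$, $\bar\beta\in(0,1)$, and a sequence satisfying Assumption 3.1(a), used as a common clock. Consider all models in which $L$ is irreducible with row sums at most $\bar\beta$.*

*(a) Let $\lambda B>1$. TD(λ) converges w.p.1 on every such model with $\beta\leqslant B$ if and only if $\sum_t\alpha_t^{\kappa_*}<\infty$, with $\kappa_*$ given by (2).*

*(b) TD(λ) converges w.p.1 on every such model if and only if $\sum_t\alpha_t^q<\infty$ for every $q>1$.*

In particular, whatever $\lambda>0$ is chosen, no schedule $t^{-\omega}$ with $\omega<1$ is safe under eventual discounting alone.

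## 4. Proofs for Main Results

### 4.1. Preliminaries

We prove convergence for a general linear recursion, which Section 6 also uses. Throughout this section, $w$ is a weight with $K_1$ irreducible and $\rho(K_1)<1$. We fix a finite $q\in(1,\kappa]$, so that $\rho(K_q)\leqslant1$. Constants $C<\infty$, $c>0$ and $\varrho\in(0,1)$ do not depend on time and may change from line to line.

Put
$$W_{s,t}=\prod_{i=s}^{t-1}w(\xi_i),\qquad Z_t=\sum_{s=0}^tW_{s,t},$$
so that $Z_0=1$ and $Z_{t+1}=w(\xi_t)Z_t+1$.

A *trace* is a vector sequence
$$z_{t+1}=M(\xi_t)z_t+f(\xi_t),$$
where $z_0$ is a function of $X_0$ and $\|M(e)\|\leqslant w(e)$ in a fixed operator norm. Every trace satisfies $|z_t|\leqslant CZ_t$, and $Z_t$ is itself a trace.

An *observable* is a sequence $Y_t=y_0(\xi_t)+y_1(\xi_t)^\top z_t$. Its *mean* is $\bar Y=\lim_n n^{-1}\sum_{t<n}\mathbb EY_t$. The proof of Lemma 4.2 shows that this limit exists and does not depend on the initial law.

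**Theorem 4.1.** *Let the entries of $A_t$ and $b_t$ be observables with means $\bar A$ and $\bar b$. Let $G_t\to G$ w.p.1, where $G$ is deterministic and all eigenvalues of $G\bar A$ have positive real part. Under Assumption 3.1(a), consider*
$$\theta_{t+1}=\theta_t+\alpha_tG_t(b_t-A_t\theta_t),\qquad \theta^*=\bar A^{-1}\bar b .$$

*(a) If $\sum_t\alpha_t^q<\infty$, then $\theta_t\to\theta^*$ w.p.1.*

*(b) If $\alpha_t=O(t^{-\omega})$ for some $\omega>0$, then $\theta_t\to\theta^*$ in probability.*

Fix $\nu$ with $1<\nu<\min\{q,2\}$. Lemma 2.1 gives $\mathbb E[W_{t,s}^\nu|\mathscr F_t]\leqslant C\varrho^{s-t}$ for $s\geqslant t$. Since $Z_s=W_{t,s}Z_t+\sum_{j=t+1}^sW_{j,s}$, Minkowski's inequality yields
$$\mathbb E[Z_s^\nu|\mathscr F_t]\leqslant C(1+\varrho^{s-t}Z_t^\nu).\tag{4}$$
In particular, $\sup_t\mathbb EZ_t^\nu<\infty$.

**Lemma 4.1.** *For all $t$ and all $u>0$, $\mathbb P(Z_t>u)\leqslant Cu^{-q}$.*

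*Proof.* Every initial law is at most $\pi/\min_x\pi(x)$, so we may assume stationarity. Let $\{X_k'\}$ be the time-reversed chain, and let $W_k'$ be the product of its first $k$ weights. Then $Z_t$ is stochastically dominated by $S=\sum_{k\geqslant0}W_k'$.

With $\Pi=\operatorname{diag}(\pi)$, the matrices (1) of the reversed chain are $\Pi^{-1}K_q^\top\Pi$, so their spectral radii are unchanged. If $h>0$ is the Perron vector of $\Pi^{-1}K_q^\top\Pi$, then $(W_k')^qh(X_k')$ is a supermartingale. Hence, from every initial state,
$$\mathbb P\big(\sup_kW_k'\geqslant u\big)\leqslant Cu^{-q},\qquad \mathbb EW_k'\leqslant C\varrho^k .$$

For $j\in\mathbb Z$, let $N_j$ count the $k$ with $2^j\leqslant W_k'<2^{j+1}$. If $N_j>n$, then after the first such $k$ the subsequent product exceeds $1/2$ at some lag of at least $n$. The strong Markov property and the two bounds above give
$$\mathbb P(N_j>n)\leqslant C2^{-jq}\varrho^n\qquad(j\in\mathbb Z,\ n\geqslant0).$$

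Choose an integer $R$ with $\varrho^R\leqslant2^{-q-1}$, and fix $J\in\mathbb Z$. Suppose that $N_j=0$ for all $j>J$ and that $N_{J-i}\leqslant R(i+1)$ for all $i\geqslant0$. Then
$$S\leqslant\sum_{i\geqslant0}2^{J-i+1}R(i+1)=8R\,2^J.$$
The probability that one of these conditions fails is at most
$$C2^{-Jq}+C\sum_{i\geqslant0}2^{-(J-i)q}\,2^{-(q+1)(i+1)}\leqslant C2^{-Jq}.$$
Thus $\mathbb P(S>8R\,2^J)\leqslant C2^{-Jq}$ for every $J$, which proves the lemma. □

Integrating the tail bound gives
$$\mathbb E\min\{1,\alpha_tZ_t\}^{q'}\leqslant C\alpha_t^q\qquad(q'>q).\tag{5}$$

### 4.2. Averaging over Windows

Suppose that $\alpha_t\to0$, as holds in both parts of Theorem 4.1, and fix $\tau\in(0,1]$. Let $t_0$ be the first time with $\alpha_t\leqslant\tau$. Let $t_{k+1}$ be the first time at which the *window* $I_k=[t_k,t_{k+1})$ has total step size $\tau_k\geqslant\tau$. Then $\tau_k\leqslant2\tau$. Define
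$$d_k(Y)=\max_{t\in I_k}\Big|\sum_{s=t_k}^t\alpha_s(Y_s-\bar Y)\Big|,\qquad \epsilon_k=\sum_{t\in I_k}\alpha_t^q+\alpha_{t_k}-\alpha_{t_{k+1}}.$$

**Lemma 4.2.** *For every observable $Y$ and every $\varepsilon>0$, $\mathbb P(d_k(Y)>\varepsilon)\leqslant C_\varepsilon\,\epsilon_k$.*

*Proof.* We first solve a Poisson equation. The system
$$u_1(x)=\sum_{e^-=x}p(e)\big[y_1(e)+M(e)^\top u_1(e^+)\big]$$
has a solution, because its Neumann series is dominated by that of $K_1$. Since the chain is finite and irreducible, there are then a function $u_0$ and a constant $\bar Y$ with
$$u_0(x)+\bar Y=\sum_{e^-=x}p(e)\big[y_0(e)+u_1(e^+)^\top f(e)+u_0(e^+)\big].$$

Put $U_t=u_0(X_t)+u_1(X_t)^\top z_t$. Then
$$Y_t-\bar Y=D_{t+1}+U_t-U_{t+1},\qquad\mathbb E[D_{t+1}|\mathscr F_t]=0,$$
and $|D_{t+1}|+|U_t|+|U_{t+1}|\leqslant CZ_t$. Taking expectations and averaging shows that $\bar Y$ is the mean of $Y$.

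By summation by parts, the $U$ terms contribute to $d_k(Y)$ at most
$$C\max_{t\in I_k}\alpha_tZ_t+C\sum_{t_k<s<t_{k+1}}(\alpha_{s-1}-\alpha_s)Z_s .$$
Lemma 4.1 and Markov's inequality show that this exceeds $\varepsilon/2$ with probability at most $C_\varepsilon\epsilon_k$.

For the martingale term, let $t^*$ be the first $t\in I_k$ with $\alpha_tZ_t>1$, and let $t^*=\infty$ if there is none. Lemma 4.1 gives $\mathbb P(t^*<\infty)\leqslant C\epsilon_k$. Set
$$\phi_t=(\alpha_tZ_t)^\nu\mathbb 1\{t<t^*\},\qquad S_t=\sum_{s=t_k}^t\phi_s,\qquad S=\sum_{s\in I_k}\phi_s .$$
Choose an integer $m\geqslant2$ with $(\nu-1)m\geqslant q$. Since $\nu<2$, we have $\alpha_t^2D_{t+1}^2\mathbb 1\{t<t^*\}\leqslant C\phi_t$. The Burkholder–Davis–Gundy inequality therefore gives
$$\mathbb E\max_{t\in I_k}\Big|\sum_{s=t_k}^t\alpha_sD_{s+1}\mathbb 1\{s<t^*\}\Big|^{2m}\leqslant C\,\mathbb ES^m.\tag{6}$$

Let $P_t=\mathbb E[S-S_{t-1}|\mathscr F_t]$. It vanishes on $\{t\geqslant t^*\}$. By (4) and the monotonicity of the steps,
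$$P_t\leqslant C\alpha_{t_k}^{\nu-1}+C\min\{1,\alpha_tZ_t\}^\nu.\tag{7}$$

We now use Garsia's argument. Pathwise,
$$\frac{S^m}{m}=\int_0^S(m-1)v^{m-2}(S-v)\,dv\leqslant\sum_{t\in I_k}(S_t^{m-1}-S_{t-1}^{m-1})(S-S_{t-1}).$$
Since $S_t$ is $\mathscr F_t$-measurable, it follows that $\mathbb ES^m\leqslant m\,\mathbb E[S^{m-1}\max_tP_t]$. Hölder's inequality, (7) and (5) then give
$$\mathbb ES^m\leqslant m^m\,\mathbb E\max_tP_t^m\leqslant C\alpha_{t_k}^{(\nu-1)m}+C\sum_{t\in I_k}\alpha_t^q\leqslant C\epsilon_k .$$
Markov's inequality applied to (6) completes the proof. □

### 4.3. Proof of Theorem 4.1

Write $\Delta_t=\theta_t-\theta^*$. Call $I_k$ *$\varepsilon$-good* if $d_k(Y)\leqslant\varepsilon$ for $Y=Z$ and for every entry $Y$ of $A$ and $b$.

**Lemma 4.3.** *There are a norm and constants $\tau,a\in(0,1)$ with the following property. For each $\eta>0$ there is an $\varepsilon>0$ such that, whenever $I_k$ is $\varepsilon$-good and $\|G_t-G\|\leqslant\varepsilon$ on $I_k$,*
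$$|\Delta_{t_{k+1}}|\leqslant(1-a)|\Delta_{t_k}|+\eta,\qquad\max_{t\in I_k}|\Delta_t|\leqslant3|\Delta_{t_k}|+\eta.\tag{8}$$

*Proof.* By Lyapunov's theorem, there is an inner product with $\langle v,G\bar Av\rangle\geqslant a_0|v|^2$ for some $a_0>0$. We have
$$\Delta_{t+1}=(I-\alpha_tG_tA_t)\Delta_t+\alpha_tc_t,\qquad c_t=G_t(b_t-A_t\theta^*).$$

Take $\varepsilon\leqslant\tau$. The hypotheses give $\sum_{I_k}\alpha_tZ_t\leqslant(2\bar Z+1)\tau$. Hence
$$S:=\sum_{I_k}\alpha_t\|G_tA_t\|\leqslant C\tau,\qquad\Big\|\sum_{I_k}\alpha_tG_tA_t-\tau_kG\bar A\Big\|\leqslant C\varepsilon,$$
and the partial sums of $\alpha_tc_t$ on $I_k$ have norm at most $C\varepsilon$. Here $C$ does not depend on $\tau$ or $\varepsilon$. Take $\tau$ small enough that $S\leqslant1$.

Expand the ordered product of the matrices $I-\alpha_tG_tA_t$ over $I_k$. Its norm is at most
$$\|I-\tau_kG\bar A\|+C\varepsilon+S^2\leqslant1-a_0\tau+C\tau^2+C\varepsilon .$$
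This is at most $1-a_0\tau/2$ if first $\tau$ and then $\varepsilon$ are chosen small. Every partial product has norm at most $\exp(S)<3$. By Gronwall's inequality, the solution started from zero at $t_k$ has norm at most $3C\varepsilon$ up to time $t_{k+1}$. Linearity gives (8), with $a=a_0\tau/2$. □

*Proof of part (a).* Here $\sum_k\epsilon_k<\infty$. By Lemma 4.2 and the Borel–Cantelli lemma, for every $\eta>0$ the bounds (8) hold w.p.1 for all large $k$. Hence $\limsup_t|\Delta_t|\leqslant3\eta/a+\eta$. Now let $\eta\downarrow0$. □

*Proof of part (b).* Fix an accuracy $\varsigma>0$. Take $\eta=a\varsigma/2$ and the corresponding $\varepsilon$. Choose $k_0\geqslant1$ so large that, with probability as close to one as we please, $\|G_t-G\|\leqslant\varepsilon$ for all $t\geqslant t_{k_0}$. We work on that event.

Put $\Lambda_k=\log^+(|\Delta_{t_k}|/\varsigma)$ and $c_0=-\log(1-a/2)$. On a good window, (8) gives $\Lambda_{k+1}\leqslant(\Lambda_k-c_0)^+$. On any window, each step multiplies $\max\{|\Delta_t|,\varsigma\}$ by at most $1+C\alpha_tZ_t$. Therefore
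$$\Lambda_{k+1}\leqslant(\Lambda_k-c_0+\zeta_k)^+,\qquad\zeta_k=\Big(c_0+C\sum_{t\in I_k}\alpha_tZ_t\Big)\mathbb 1\{I_k\text{ is not good}\}.$$

Since $t_k\geqslant k$, the quantity $\epsilon_k\leqslant2\alpha_{t_k}^{q-1}+\alpha_{t_k}$ decays polynomially in $k$. Hölder's inequality, (4) and Lemma 4.2 give $\mathbb E\zeta_k\leqslant Ck^{-\chi}$ for some $\chi\in(0,1)$.

With probability tending to one, $\Lambda_{k_0}\leqslant c_0(k-k_0)/2$. In that case, unrolling the recursion shows that $\Lambda_k>0$ requires
$$\sum_{i=k-j}^{k-1}\zeta_i>c_0j/2\qquad\text{for some }1\leqslant j\leqslant k-k_0 .$$
The expectation of this sum is at most $Cjk^{-\chi}$. Applying Markov's inequality on each dyadic range of $j$ bounds the probability of this event by $Ck^{-\chi}\log k$, which tends to zero.

Finally, $I_k$ is good with probability tending to one. If it is good and $\Lambda_k=0$, then (8) gives $|\Delta_t|\leqslant4\varsigma$ throughout $I_k$. □

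### 4.4. Large Traces Recur

Divergence requires the exact order of the tail. Testing disjoint blocks of logarithmic length would lose a logarithm, so we use trials of bounded mean length.

**Lemma 4.4.** *Suppose that $\kappa<\infty$, and let $\{a_t\}$ be positive and nonincreasing with $\sum_ta_t^\kappa=\infty$. Then w.p.1, for every transition $e$,*
$$\limsup_{t\to\infty}a_tZ_t\mathbb 1\{\xi_t=e\}=\infty .$$

*Proof.* Let $h>0$ satisfy $K_\kappa h=h$. Let $\tilde{\mathbb P}$ be the law of the chain with transition probabilities
$$\tilde p(e)=p(e)w(e)^\kappa h(e^+)/h(e^-).$$
Write $W_n=W_{0,n}$. Then
$$\tilde{\mathbb E}_xW_n^{1-\kappa}=\mathbb E_x[W_nh(X_n)]/h(x)\leqslant C\varrho^n .$$
Summing over $n$ shows that $W_n\to\infty$ almost surely under $\tilde{\mathbb P}_x$. It also gives an $\varepsilon\in(0,1)$ with $\tilde{\mathbb P}_x(\inf_nW_n>\varepsilon)\geqslant1/2$ for all $x$.

For $u\geqslant1$, let $N$ be the first $n$ with $W_n\notin(\varepsilon,u]$. Since $W_N\leqslant u\max w$, changing measure gives
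$$\mathbb P_x(W_N>u)=\tilde{\mathbb E}_x\Big[W_N^{-\kappa}\frac{h(x)}{h(X_N)};\,W_N>u\Big]\geqslant cu^{-\kappa}.$$
Also $\mathbb P_x(N>n)\leqslant\mathbb P_x(W_n>\varepsilon)\leqslant C\varrho^n$, uniformly in $u$.

Fix $e$. For each state, fix a path to $e^-$ of length less than $|\mathsf X|$ whose weights are positive. A *trial at level $u$* restarts the product at one, runs until $N$, and continues for $|\mathsf X|$ more steps. It *succeeds* if $W_N>u$ and the extra steps begin with the fixed path followed by $e$. Given the past, it succeeds with probability at least $cu^{-\kappa}$. After a success, $Z_t\geqslant cu$ at the time $t$ when $e$ is taken.

Run trials one after another. Their lengths have uniformly geometric conditional tails. By the martingale strong law, there is an integer $R$, independent of the levels, such that w.p.1 trial $k$ ends before time $Rk$ for all large $k$.

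Given $H>0$, use the levels $u_k=\max\{1,H/a_{Rk}\}$. Monotonicity gives $\sum_ku_k^{-\kappa}=\infty$. By Lévy's conditional Borel–Cantelli lemma, infinitely many trials succeed. Each late success provides a time $t$ with $\xi_t=e$ and $a_tZ_t\geqslant cH$. Since $H$ is arbitrary, the lemma follows. □

### 4.5. Remaining Proofs in Section 3

*Proof of Propositions 3.1(a) and 3.2.* Apply Theorem 4.1 with $w=\lambda\beta$, $G_t=\operatorname{diag}(g_t)$, $b_t=r_tz_t$ and
$$A_t=z_t(\mathbb 1_{X_t}-\beta_t\mathbb 1_{X_{t+1}})^\top .$$
Under a stationary start,
$$\mathbb E[z_t(x)\mathbb 1\{X_t=x'\}]=\pi(x)\sum_{k=0}^t(\lambda L)^k(x,x').$$
Hence $\bar A=\Pi(I-\lambda L)^{-1}(I-L)$ and $\bar b=\Pi(I-\lambda L)^{-1}\bar r$, so that $\bar A^{-1}\bar b=v^*$.

Moreover, $G\bar A=G\Pi(I-Q)$, where $Q=(1-\lambda)(I-\lambda L)^{-1}L$ is nonnegative. The Perron vector $\varphi>0$ of $L$ satisfies
$$Q\varphi=\frac{(1-\lambda)\rho(L)}{1-\lambda\rho(L)}\,\varphi<\varphi .$$
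After conjugation by $\operatorname{diag}(\varphi)$, Gershgorin's theorem places every eigenvalue of $G\bar A$ in the open right half-plane. □

*Proof of Proposition 3.1(b).* Work on the event of Lemma 4.4 with $a_t=\alpha_t$, and suppose that $V_t\to v$. Some transition $e$ has $r(e)+\beta(e)v(e^+)\neq v(e^-)$. Otherwise $v$ would solve $v=\bar r+Lv$, so $v=v^*$, contrary to Assumption 3.3.

Thus $|\delta_t|$ is bounded away from zero at all late times with $\xi_t=e$. Since $\|z_t\|_1=Z_t$, for large $t$ we have
$$\|V_{t+1}-V_t\|_1\geqslant\alpha_tZ_t|\delta_t|\min_xg_t(x).$$
The right side is unbounded by Lemma 4.4, which contradicts convergence. □

*Proof of Corollaries 3.1 and 3.2.* By Lemma 2.1, $\lambda^2\rho(L_2)\leqslant1$ is equivalent to $\kappa\geqslant2$. If $\kappa\geqslant2$, apply Proposition 3.1(a) with $q=2$. If $\kappa<2$, the steps $(t+1)^{-1/\kappa}$ are square summable and fail by Proposition 3.1(b).

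In Corollary 3.2(a), the row sums of $K_{\kappa_*}$ are at most $\lambda^{\kappa_*}B^{\kappa_*-1}\bar\beta=1$. Hence $\kappa\geqslant\kappa_*$ on the whole class. Example 2.1 attains equality and satisfies Assumption 3.3. Part (b) follows because every model has $\kappa>1$, while $\kappa_*\to1$ as $B\to\infty$. □

## 5. Stability of TD(λ)

Proposition 3.1(b) uses a single large update. In Example 2.1 the damage is much greater. Once $\alpha_tz_t$ exceeds one, consecutive updates amplify each other for as long as the discount factor stays at $B$.

**Proposition 5.1.** *In Example 2.1, let $V_0=0$ and $\alpha_t(x)=(t+1)^{-\omega}$ with $0<\omega\leqslant1$.*

*(a) If $\omega<1/\kappa$, then w.p.1*
$$\limsup_{t\to\infty}\frac{\log|V_t|}{(\log t)^2}=\frac{(1/\kappa-\omega)^2}{2\log(\lambda B)} .$$

*(b) For every such $\omega$, $\ \lim_{t\to\infty}t^{-2}\log\mathbb E|V_t|=\tfrac12\log(\lambda B)$.*

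The iterates in part (a) still converge in probability, by Proposition 3.2. Part (b) includes the range $\omega>1/\kappa$, where they converge w.p.1. Section 5 of Yeh (2024) studies stability in expectation for one-step learning. Part (b) shows that with traces $\mathbb E|V_t|$ can be unbounded, even for steps $1/t$.

## 6. Learning with Emphatic Traces

Consider a finite MDP with a constant discount factor $\gamma\in(0,1)$. Data come from a behavior policy $\mu$ that gives positive probability to every action used by a target policy $\sigma$. For $e=(x,a,x')$, let $\ell(e)=\sigma(a|x)/\mu(a|x)$, and write $\ell_t=\ell(\xi_t)$. Let $\psi:\mathsf X\to\mathbb R^d$ be features.

Emphatic TD(λ) with unit interest and $\lambda\in[0,1]$ (Sutton et al., 2016) starts from $F_0=1$ and $H_0=\psi(X_0)$, and iterates
$$\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t\ell_t\big(r_t+\gamma\psi(X_{t+1})^\top\theta_t-\psi(X_t)^\top\theta_t\big)H_t,\\
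F_{t+1}&=\gamma\ell_tF_t+1,\\
H_{t+1}&=\gamma\lambda\ell_tH_t+\big(\lambda+(1-\lambda)F_{t+1}\big)\psi(X_{t+1}).
\end{aligned}$$

**Assumption 6.1.** The chain induced by $\sigma$ is irreducible, and the vectors $\psi(x)$ span $\mathbb R^d$.

Under this assumption the mean matrix $\bar A$ of the recursion satisfies $v^\top\bar Av>0$ for all $v\neq0$ (Sutton et al., 2016, Yu, 2015). Let $\theta^*=\bar A^{-1}\bar b$, and define $\kappa$ by (1) with $w=\gamma\ell$.

**Proposition 6.1.** *Let Assumptions 3.1(a) and 6.1 hold.*

*(a) If $\sum_t\alpha_t^q<\infty$ for some finite $q\in(1,\kappa]$, then $\theta_t\to\theta^*$ w.p.1. If $\alpha_t=O(t^{-\omega})$ for some $\omega>0$, then $\theta_t\to\theta^*$ in probability.*

*(b) Let $\lambda=0$, $\kappa<\infty$ and $\sum_t\alpha_t^\kappa=\infty$. Suppose that some transition $e$ satisfies*
$$\ell(e)\big(r(e)+\gamma\psi(e^+)^\top\theta^*-\psi(e^-)^\top\theta^*\big)\psi(e^-)\neq0 .$$
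*Then $\mathbb P(\theta_t\to\theta^*)=0$.*

Since $\kappa>1$, every such problem admits steps $t^{-\omega}$ with some $\omega<1$. This goes beyond the order $1/t$ required by Yu (2015). Her theorem also allows state-dependent parameters and unbounded reward noise, which Proposition 6.1 does not cover.

## Appendix A

*Proof of Proposition 5.1.* Write $w=\lambda B$, so that $p=w^{-\kappa}$. After exactly $j$ consecutive discount factors equal to $B$, we have $w^j\leqslant z_t\leqslant Cw^j$. Put $U_t=V_t+1/(B-1)$. Then
$$U_{t+1}=\begin{cases}(1+\alpha_tz_t(B-1))\,U_t&\text{if }\beta_t=B,\\[2pt](1-\alpha_t)U_t+\alpha_tB/(B-1)&\text{if }\beta_t=0\text{ and }z_t=1.\end{cases}\tag{9}$$

*Part (b).* With probability $p^t$, the first $t$ discount factors all equal $B$. On this event, (9) gives $\log U_t\geqslant\frac12t^2\log w-O(t\log t)$. On every path, step $i$ multiplies $\max\{1,|V_i|\}$ by at most $Cw^i$. These two bounds prove (b).

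*Lower bound in (a).* Fix $h\in(\omega,1/\kappa)$. For $T=2^n$, let $N=\lfloor h\log T/\log w\rfloor$, and cut $[T,2T)$ into blocks of length $N+2$. Call a block successful if it begins with the following pattern:

1. a zero discount factor, which resets the trace to one;
2. a second zero, only if $|U_t|<\alpha_t/2$ after the first;
3. $N$ consecutive discount factors equal to $B$.

The second line of (9) gives $|U_t|+|U_{t+1}|\geqslant\alpha_t$. Hence $|U|\geqslant(2T)^{-\omega}/2$ at the start of the run. By the first line of (9), at the end of the run
$$\log|U|\geqslant\sum_{j<N}(j\log w-\omega\log T)^+-O(\log T)=\frac{(h-\omega)^2}{2\log w}\log^2T-O(\log T).$$

Given the past, each block succeeds with probability at least $(1-p)^2T^{-\kappa h}$. There are of order $T/\log T$ blocks at scale $T$, and $\kappa h<1$. By Lévy's lemma, infinitely many blocks succeed. Now let $h\uparrow1/\kappa$.

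*Upper bound in (a).* Let $c_*$ be the asserted value. We have $V_{t+1}=m_tV_t+\alpha_tz_t$, where $m_t=1+\alpha_tz_t(\beta_t-1)$. Define
$$\hat\alpha_t=\min\{1,\alpha_tz_t\},\qquad\Gamma_t=\big(1+\log(B\alpha_tz_t)\big)\mathbb 1\{\alpha_tz_t>1\}.$$
If $\alpha_tz_t\leqslant1$, then $m_t\geqslant0$ and $\log m_t\leqslant m_t-1$. Otherwise $|m_t|\leqslant B\alpha_tz_t$. In both cases,
$$\log|m_t|\leqslant\hat\alpha_t(\beta_t-1)+\Gamma_t .$$

Put $d=(1-\bar\beta)/2$. Since $\hat\alpha_t\leqslant1$ is $\mathscr F_t$-measurable, Hoeffding's lemma gives
$$\mathbb E\Big[\exp\Big(\tfrac{8d}{B^2}\,\hat\alpha_t(\beta_t-1+d)\Big)\,\Big|\,\mathscr F_t\Big]\leqslant1 .$$
We apply Markov's inequality, a union bound over $s$, and the Borel–Cantelli lemma, and we use $\hat\alpha_i\geqslant\alpha_i$. It follows that, w.p.1, for all large $t$ and all $s<t$,
$$\sum_{i=s}^{t-1}\log|m_i|\leqslant C\log t+\sum_{i=s}^{t-1}(\Gamma_i-d\alpha_i).\tag{10}$$

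Let $J_j=[j,\,j+\lceil j^\omega\log^3j\rceil)$. We claim that, w.p.1,
$$\sum_{i\in J_j}\Gamma_i\leqslant(c_*+o(1))\log^2j.\tag{11}$$

Choose $\varepsilon>0$ so small that $\eta=\kappa(\omega-\varepsilon)-\omega-\varepsilon$ is positive, and fix an integer $M>(1-\omega)/\eta$. At scale $T=2^n$, assign to a maximal run of $N$ consecutive $B$'s the *height* $h=N\log w/\log T$, so that $p^N=T^{-\kappa h}$.

Consider $m\leqslant M$ distinct runs that start in $[0,4T]$, within distance $T^{\omega+\varepsilon}$ of each other. There are at most $CT^{1+(m-1)(\omega+\varepsilon)}$ choices of starting points. Summing over the lengths, the probability that some such family violates
$$\sum_{i=1}^m(\kappa h_i-\omega-\varepsilon)\leqslant1-\omega\tag{12}$$
is $O(T^{-\varepsilon}\log^MT)$. This is summable in $n$, so w.p.1 all such families satisfy (12) for large $T$. The case $m=1$ shows that these runs have length $O(\log T)$. In particular, $z_t\leqslant t^C$ for large $t$.

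Take $j\in[T,2T)$ with $T$ large. Each $i\in J_j$ with $\Gamma_i>0$ lies in, or immediately follows, a run of height at least $\omega-\varepsilon$. These runs start within distance $T^{\omega+\varepsilon}$ of each other. Each contributes at least $\eta$ to the left side of (12), so there are fewer than $M$ of them.

A run of height $h$ contributes to the sum in (11) at most
$$\frac{((h-\omega)^+)^2}{2\log w}\log^2T+O(\log T).$$
If $m\geqslant1$ of the runs have height above $\omega$, then (12) applied to these runs gives
$$\kappa\sum_{i=1}^m(h_i-\omega)\leqslant1-\omega-m(\kappa\omega-\omega-\varepsilon)\leqslant1-\kappa\omega+\varepsilon .$$
Hence $\sum_i(h_i-\omega)^2\leqslant(1/\kappa-\omega+\varepsilon)^2$. Letting $\varepsilon\downarrow0$ proves (11).

Finally, $\sum_{i\in J_j}\alpha_i\sim\log^3j$. By (11), $\sum_{i\in J_j}(\Gamma_i-d\alpha_i)\leqslant0$ for all $j$ beyond some random $j_0$. Tile $[\max\{s,j_0\},t)$ by consecutive intervals $J_j$. Complete tiles contribute nothing positive to (10), and the times before $j_0$ contribute $O(1)$. The last, incomplete tile contributes at most $(c_*+o(1))\log^2t$, uniformly in $s$. Therefore
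$$|V_t|\leqslant\sum_{s<t}\alpha_sz_s\prod_{i=s+1}^{t-1}|m_i|\leqslant t^C\exp\big((c_*+o(1))\log^2t\big),$$
which is the required bound. □

*Proof of Proposition 6.1.* With $w=\gamma\ell$, the matrix $K_1$ is $\gamma$ times the transition matrix of $\sigma$. It is irreducible and has spectral radius $\gamma$. The pair $(F_t,H_t)$ follows an affine recursion with linear part
$$(F,H)\mapsto\gamma\ell_t\big(F,\ \lambda H+(1-\lambda)F\psi(X_{t+1})\big).$$
In the norm $\max\{|F|,\,|H|/\max_x|\psi(x)|\}$, this map has operator norm at most $\gamma\ell_t$. So $(F_t,H_t)$ is a trace, and Theorem 4.1 with $G_t=I$ gives (a).

If $\lambda=0$, then $H_t=F_t\psi(X_t)$ and $F_t=Z_t$. On the event $\theta_t\to\theta^*$, we have $|\theta_{t+1}-\theta_t|\geqslant c\alpha_tZ_t$ at all late times with $\xi_t=e$. By Lemma 4.4, this event has probability zero. □
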